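\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{prp}{Proposition}
\newtheorem{crl}{Corollary}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Relevance of personalized pricing under\\ mediated market segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An informed multiproduct seller who advises consumers by cheap talk gains
nothing from personalized pricing (Hu and Lei 2023). We ask whether this
remains true when she sells through a platform that cannot verify her reports
and whose offers consumers may refuse. For valuations with a positive density
on a bounded connected open set, and positive cheap-talk profit, we give a
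necessary and sufficient condition. For generic such priors, if the seller
benefits from cheap talk, then personalized pricing strictly beats every
mechanism with a uniform price list, and no finite set of prices is optimal.
We also find the largest possible gain. For arbitrary bounded nonnegative
valuations and any number of products, it is at most one third of the sum of
the cheap-talk profit and the highest unit cost, and this bound is sharp. With
zero costs, cheap talk and a single price therefore earn at least three
quarters of what any such platform can earn.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sellers who know which product suits a consumer often reach him through an
intermediary. A merchant tells a marketplace which customers to target, and
the marketplace's algorithm decides what to display and who receives a coupon.
The intermediary usually cannot check what the seller says, and it cannot force
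the consumer to buy. It can, however, commit to a rule that turns the seller's
report into a random offer.

Hu and Lei (2023) study the same seller without an intermediary. They show that
when she segments the market by cheap talk, a single price list earns as much
as segment-specific lists. They trace this to the seller's incentive
constraints, and show that personalized pricing can pay if she commits to an
information policy or if segments are publicly observed. In both cases the
seller is relieved of having to be believed. This leaves a question. Is
personalized pricing irrelevant because the seller's information is
unverifiable, or because she speaks to the consumer directly?

An example suggests the latter. Production is costless. A basic product is
worth $1$. A premium product is worth $4$ if it fits the consumer, which
happens with probability $1/4$, and is worthless otherwise. Only the seller
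knows the fit. Her highest cheap-talk profit is $1$, and a platform with a
uniform price list does no better. Now let the platform use the following rule.
After a report of good fit, it offers the premium product at price $2$ with
probability $3/5$, and otherwise gives it away. After a report of bad fit, it
offers the premium product at price $2$ with probability $1/5$, and otherwise
offers the basic product at price $1$. Either report earns $6/5$, so the seller
is willing to be truthful. A consumer who is asked to pay $2$ believes that the
product fits with probability $1/2$, so he is willing to buy.

We determine when such gains exist and how large they can be. Our first result
(Proposition~\ref{prp:when}) characterizes irrelevance when valuations have a
positive density on a bounded connected open set and cheap talk earns a
positive profit. Irrelevance requires a coincidence: within the assortment that
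is sold, recommending the efficient product must by itself give every segment
the same expected surplus. For generic priors no assortment of two or more
products has this property. Consequently, for generic priors, a seller who
benefits from cheap talk also benefits from personalized pricing on a platform,
and every mechanism with finitely many prices can be improved
(Corollary~\ref{crl:generic}). When valuations range over the unit cube and
costs are zero, personalized pricing is irrelevant if and only if cheap talk
already extracts the first-best surplus (Corollary~\ref{crl:cube}).

Our second result (Proposition~\ref{prp:bound}) needs only bounded nonnegative
valuations. If $u^*$ is the cheap-talk profit and $\bar c$ is the highest unit
cost, no platform adds more than $(u^*+\bar c)/3$. The bound does not depend on
the number of products or states, and it is approached in two-product markets
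where the entire gain is due to personalized pricing. With zero costs, the
worst-case ratio is exactly $4/3$.

We then solve the platform's problem for a class of two-state markets that
contains Hu and Lei's binary credence-good example. In
Section~\ref{sec:discuss} we examine mediation under a uniform list, and give
the sharp bound when sales below cost are prohibited.

\section{Literature}\label{sec:lit}

We use the market of Hu and Lei (2023), whose analysis rests on the theory of
cheap talk with a state-independent sender (Chakraborty and Harbaugh 2010;
Lipnowski and Ravid 2020). Our platform is a mediator in the sense of Myerson
(1982) and Forges (1986). The consumer's right to refuse after seeing the price
is the veto constraint that Gerardi, H\"orner, and Maestri (2014) study in
bilateral trade.

Corrao and Dai (2026) is the closest work. For a sender with state-independent
payoffs, they show that truthful reporting amounts to zero covariance between
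her payoff and the receiver's posterior. With finitely many states, they
characterize when mediation improves on cheap talk by a geometric condition on
the cheap-talk value, and note that finitely many messages suffice. Several of
their results extend to compact state spaces, and they also treat signaling
games, including endogenous prices. That a mediator can help, and that it does
so by balancing favorable against unfavorable outcomes, is thus known; see also
Salamanca (2021). Our comparison has a mediator on both sides and optimizes
over price lists. A gain over cheap talk does not settle it, because mediation
can help under a uniform list as well. To our knowledge, the criterion in
Proposition~\ref{prp:when}, the generic suboptimality of finite mechanisms, and
the sharp bounds are new.

Liu and Yu (2026) let the mediator burn the sender's money. In generic finite
games in which commitment has value, they show that a large enough burning
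budget strictly improves mediation for almost all priors. The gift in our
example plays the role of their burning, although here the budget is set by
production costs. The multipliers in our appendix are continuum counterparts of
those in Salamanca (2021) and Liu and Yu (2026). The resulting Lagrangian
contains a product of two posterior means, and Lemma~\ref{lmm:local} is a
version of the observation of Rayo and Segal (2010) that, for such an
objective, pooled states lie on a weakly decreasing line.

Other papers let a multiproduct seller commit to an information policy.
Bergemann, Heumann, and Morris (2022) obtain finite optimal menus under
vertical differentiation. Cai, Li, and Wu (2025) show that, with nonnegative
values and no costs, one common price earns half of the first-best surplus, and
that the factor is tight. Our factor of three quarters compares one common
price with the best mechanism that respects the seller's incentives.

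\section{Model}\label{sec:model}

A seller (she) has products $a_1,\dots,a_N$ with unit costs $c_n\ge0$. Let
$\bar c=\max_n c_n$. A consumer (he) buys at most one product, and $a_0$ stands
for no purchase. The seller alone observes a state $\omega\in\Omega$, drawn
from a prior $\mu_0$. Product $a_n$ is worth $v_n(\omega)$ to the consumer.
\emph{Throughout, each $v_n$ is measurable, bounded and nonnegative.} The
value, cost and price of $a_0$ are zero.

\paragraph*{Payoffs}
Prices are nonnegative. If $a_n$ is sold at price $p_n$, the consumer receives
$v_n(\omega)-p_n$ and the seller receives the \emph{margin} $p_n-c_n$. Both are
risk neutral. Let $s_n=v_n-c_n$ be the surplus from $a_n$. For a function $g$
of the state and a belief $\mu$, write $g(\mu)=\int g\,d\mu$ and
$\av{g}=g(\mu_0)$. The monopoly profit at belief $\mu$ is
\[
\pi^*(\mu)=\max\{0,s_1(\mu),\dots,s_N(\mu)\}.
\]

\paragraph*{Timing}
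An uninformed platform, acting in the seller's interest, commits to a rule that
maps reports to lotteries over finitely many pairs of a price list and a
message.\footnote{Allowing infinitely many pairs changes none of our results.
Our upper bounds average an inequality that holds offer by offer, and our
improvements use finitely many offers.} The seller observes $\omega$ and sends
a confidential report. The consumer sees the realized list and message, and
then chooses freely. The seller must honor the realized prices, and there are
no other payments. Pricing is \emph{uniform} if the list is always the same,
and \emph{personalized} if it may vary. As in Hu and Lei (2023), we select the
seller's preferred equilibrium.

\paragraph*{Mechanisms}
By the revelation principle, we may suppose that the seller reports the state
and that the message is a recommendation which the consumer follows. Under
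personalized pricing, the products that are not recommended can be priced above
every valuation. An \emph{offer} is therefore a triple $(n,m,f)$, consisting of
an index $n\in\{0,\dots,N\}$, a margin $m$, and a bounded function $f\ge0$ of
the state, called its \emph{audience}. The offer is \emph{admissible} if either
$n=0$ and $m=0$, or $n\ge1$, $m\ge-c_n$ and
\begin{equation}
\av{f\,(s_n-m)}\ge0. \tag{IC-C}\label{eq:icc}
\end{equation}
A \emph{mechanism with profit $t$} is a finite family of admissible offers
$(n_k,m_k,f_k)$ such that, almost surely,
\begin{equation}
\sum_k f_k=1 \qquad\text{and}\qquad \sum_k m_kf_k=t. \tag{IC-S}\label{eq:ics}
\end{equation}
Here $f_k(\omega)$ is the probability of offer $k$ after report $\omega$. The
seller's payoff from a report does not depend on the true state, so she is
willing to be truthful exactly when all reports pay the same. (On a null set of
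exceptional reports, the platform can copy the lottery of another report.)

We discard offers of probability zero. Offer $k$ then creates a segment of size
$w_k=\av{f_k}$ with belief $d\mu_k=f_k\,d\mu_0/w_k$, and admissibility implies
\begin{equation}\label{eq:range}
-\bar c\le m_k\le\pi^*(\mu_k).
\end{equation}
A mechanism is \emph{uniform} if its margins come from one price list and, at
that list, $a_{n_k}$ is optimal for the consumer at belief $\mu_k$ for every
$k$. Offers that recommend the same action can then be merged.

\subsection{Seller's highest payoffs}

Let $u^P$ be the supremum of profit over all mechanisms, and $u^U$ the supremum
over uniform mechanisms. Let $u^*$ be the seller's highest payoff when she
talks to the consumer directly. Hu and Lei (2023, Proposition 1) show that,
with or without personalized pricing,
\begin{equation}\label{eq:hl}
u^*=\sup\ \min_k\pi^*(\mu_k),
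\end{equation}
where the supremum is over all \emph{segmentations}, that is, finite convex
decompositions $\mu_0=\sum_kw_k\mu_k$ with positive weights. A list with the
same margin on every product suffices. A platform can simply relay the seller's
message, so
\[
\pi^*(\mu_0)\le u^*\le u^U\le u^P .
\]
We say that the seller \emph{benefits from cheap talk} if $u^*>\pi^*(\mu_0)$,
and that \emph{personalized pricing is irrelevant} if $u^P=u^U$.

\subsection{When is personalized pricing irrelevant?}

Call the market \emph{smooth} if $\Omega$ is a bounded connected open subset of
$(0,\infty)^N$, $v_n(\omega)=\omega_n$, and $\mu_0$ has a positive density on
$\Omega$. Valuations may be correlated, and the density need not be continuous.

For a nonempty assortment $B\subseteq\{1,\dots,N\}$ and $n\in B$, let
\[
S_B(\omega)=\max_{j\in B}s_j(\omega),\qquad
\Omega_n^B=\{\omega\in\Omega: s_n(\omega)>s_j(\omega)
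\text{ for all }j\in B\setminus\{n\}\}.
\]
Say that $B$ is \emph{balanced at level $t$} if, for every $n\in B$, the set
$\Omega_n^B$ is nonempty and $\E[s_n\mid\Omega_n^B]=t$. A balanced assortment
can be sold efficiently at a common margin without leaving the consumer any
rent. Note that $S_B(\mu)$ denotes the expectation of the maximum.

\begin{prp}\label{prp:when}
In a smooth market with $u^*>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] Personalized pricing is irrelevant: $u^P=u^U$.
\item[(ii)] Some mechanism with finitely many offers attains $u^P$.
\item[(iii)] There are an assortment $B$, balanced at some level $t$, and a
number $\kappa\ge0$ such that
\begin{equation}\label{eq:test}
(m-t)\bigl[1-\kappa\,(S_B(\mu)-t)\bigr]\le S_B(\mu)-t
\end{equation}
for every belief $\mu$ and both $m=-\bar c$ and $m=\pi^*(\mu)$.
\item[(iv)] $u^P=u^*$.
\end{enumerate}
When these conditions hold, $u^*=t$.
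\end{prp}

\begin{proof}
See Appendix~\ref{app:when}.
\end{proof}

The intuition for balance is as follows. Cheap talk forces a common margin. If
efficient recommendations make one segment more valuable than another, the
seller narrows the difference by sending some consumers to the wrong product. A
platform has a cheaper instrument. It can take consumers near the boundary
between the two segments and randomly offer them the stronger product at a
slightly higher margin or the weaker product at a slightly lower one. The
seller's expected profit from these reports is unchanged, but part of the
burden of generating it moves, one for one, to the stronger product. The proof
shows that no finite set of prices exhausts the available improvements unless
the assortment is balanced.

Balance is a knife-edge property. Fix $\Omega$ and the costs, and equip the set
of positive probability densities on $\Omega$ with the $L^1$ distance.

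\begin{crl}\label{crl:generic}
In smooth markets, the following holds on an open and dense set of priors. If
the seller benefits from cheap talk, then $u^P>u^U$, and every mechanism with
finitely many offers is strictly improved by another.
\end{crl}

\begin{proof}
Fix $B$ with $|B|\ge2$ and all $\Omega_n^B$ nonempty. The conditional means
$\E[s_n\mid\Omega^B_n]$ are continuous in the density, so the priors at which
$B$ is balanced form a closed set. This set has empty interior: if $B$ is
balanced at level $t$, multiplying the density by
$1+\varepsilon(s_n-t)\one_{\Omega_n^B}$, for one $n\in B$ and small
$\varepsilon>0$, raises one conditional mean and preserves the others. Hence,
on an open dense set, only singletons are balanced.

At such a prior, suppose that $u^*>\pi^*(\mu_0)$. Then $u^*>0$, so
Proposition~\ref{prp:when} applies. Condition (iii) with $B=\{n\}$ would give
$u^*=s_n(\mu_0)\le\pi^*(\mu_0)$. Thus (iii) fails, and so do (i) and (ii).
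\end{proof}

When costs are zero and all products have the same range of values, the
criterion is simple at every prior.

\begin{crl}\label{crl:cube}
In a smooth market with $\Omega=(0,1)^N$ and zero costs, the following are
equivalent: personalized pricing is irrelevant; the full assortment
$\{1,\dots,N\}$ is balanced; and cheap talk extracts the first-best surplus,
$u^*=\E\max_n\omega_n$.
\end{crl}

\begin{proof}
Here $u^*\ge\pi^*(\mu_0)>0$. Suppose that $u^P=u^U$, and take $B$ and
$t\in(0,1)$ from condition (iii). If $B$ omits some product, let $\mu$ be the
point mass at a state with $\omega_n=t$ for $n\in B$ and $\omega_n>t$ for
$n\notin B$. Then $S_B(\mu)=t<\pi^*(\mu)$, which violates \eqref{eq:test}. So
the full assortment is balanced. Next, \eqref{eq:icc} implies
$u^P\le\E\max_n\omega_n$. If the full assortment is balanced, its level is
$\E\max_n\omega_n$, so $u^*$ equals this number by \eqref{eq:hl}. That equality
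in turn forces $u^*=u^U=u^P$.
\end{proof}

\begin{eg}
Let costs be zero, and let $\omega_1$ and $\omega_2$ be independent on $(0,1)$
with densities $1$ and $2(1-\omega_2)$. Then
$\E[\omega_1\mid\omega_1>\omega_2]=5/8$ and
$\E[\omega_2\mid\omega_2>\omega_1]=1/2$. Personalized pricing is therefore
strictly profitable, and no finite set of prices is optimal.
\end{eg}

\subsection{How much can personalized pricing add?}

We now drop smoothness. The next lemma shows that every market is dominated by
one with two products: a safe product with surplus just above $u^*$, and a
risky product with value $\zeta$ and cost $\bar c$ that is no better on
average.

\begin{lmm}\label{lmm:dominate}
For each $\tau>u^*$ there is a bounded function $\zeta\ge0$ such that
$\av{\zeta}\le\tau+\bar c$, and $\zeta(\mu)\ge\pi^*(\mu)+\bar c$ whenever
$\pi^*(\mu)>\tau$.
\end{lmm}

\begin{proof}
Consider
\[
Y=\Bigl\{\bigl(\av{f_n(s_n-\tau)}\bigr)_{n=1}^N:
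f_n\ge0,\ \textstyle\sum_{n=1}^Nf_n=1\Bigr\}\subseteq\R^N.
\]
This set is convex, and it is compact by weak compactness in $L^2(\mu_0)$. It
does not meet $\R^N_+$, since otherwise some segmentation would have
$\pi^*\ge\tau$ in every segment, contrary to \eqref{eq:hl}. Strict separation
gives $\lambda\in\R_+^N$ with
\[
0>\max_{y\in Y}\lambda\cdot y=\av{\max_n\lambda_n(s_n-\tau)}.
\]
No $\lambda_n$ is zero, because the last integrand would then be nonnegative.
Normalize $\min_n\lambda_n=1$ and put
$\zeta=\tau+\bar c+\max_n\lambda_n(s_n-\tau)$. Then $\av\zeta\le\tau+\bar c$.
An index with $\lambda_n=1$ gives $\zeta\ge\bar c+s_n\ge0$. Finally, if
$\pi^*(\mu)>\tau$, then $\pi^*(\mu)=s_n(\mu)$ for some $n\ge1$, and
$\zeta(\mu)\ge\tau+\bar c+\lambda_n(s_n(\mu)-\tau)\ge\pi^*(\mu)+\bar c$.
\end{proof}

\begin{prp}\label{prp:bound}
In every market,
\[
u^P-u^U\ \le\ u^P-u^*\ \le\ \frac{u^*+\bar c}{3}.
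\]
The bound is sharp. For any $u,c\ge0$ with $u+c>0$, there are markets with two
products and two states in which $\bar c=c$, $u^U=u^*=u$, and $u^P-u^U$ is
arbitrarily close to $(u+c)/3$.
\end{prp}

\begin{proof}
Take a mechanism with profit $t$, a number $\tau>u^*$, and $\zeta$ from
Lemma~\ref{lmm:dominate}. Put $\beta=\tau+\bar c>0$ and $x_k=m_k+\bar c\ge0$.
We claim that
\[
x_k\,\zeta(\mu_k)\ge4\beta\,(x_k-\beta)\quad\text{for every }k.
\]
If $x_k\le\beta$, the right side is nonpositive. Otherwise
$\pi^*(\mu_k)\ge m_k>\tau$, so $\zeta(\mu_k)\ge x_k$, and the claim follows
from $(x_k-2\beta)^2\ge0$.\footnote{The same elementary inequality underlies
the factor $4/3$ for selfish routing with linear latencies (Roughgarden and
Tardos 2002).} Multiplying by $w_k$, summing, and using \eqref{eq:ics} gives
\[
4\beta\,(t+\bar c-\beta)\le\Bigl\langle\zeta\sum_kx_kf_k\Bigr\rangle
=(t+\bar c)\av\zeta\le(t+\bar c)\beta .
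\]
Thus $t+\bar c\le4\beta/3$. Letting $\tau\downarrow u^*$ proves the bound.

For sharpness, let both products cost $c$. Let $a_1$ be worth $u+c$ in both
states. Let $a_2$ be worth $(u+c)/q$ with probability $q<1/2$, and zero
otherwise. Proposition~\ref{prp:binary} below gives $u^U=u^*=u$. Evaluating the
maximand in \eqref{eq:rho} at $P=2(u+c)$, it also gives
\[
u^P+c\ge\frac{4(1-q)}{3-2q}\,(u+c).
\]
The right side tends to $\frac43(u+c)$ as $q\to0$.
\end{proof}

The quantity $u^*+\bar c$ is the highest price on the list that puts margin
$u^*$ on every product. So a platform adds at most one third of that price.
With zero costs the list has a single price, and $u^*\ge\frac34u^P$.

\section{Application to credence goods markets}\label{sec:credence}

\subsection{Two-state setup}

There are two states $\omega_1,\omega_2$, with $q=\mu_0(\omega_2)\in(0,1)$, and
two products with $c_1\le c_2$. The surplus from $a_1$ is $u\ge0$ at $\omega_1$
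and at most $u$ at $\omega_2$. The value of $a_2$ at $\omega_i$ is $l_i$, where
$0\le l_1<l_2$. Let $P_0=u+c_2$ be the price at which $a_2$ has margin $u$, and
assume that
\begin{equation}\label{eq:binary}
(1-q)l_1+ql_2\le P_0<l_2 .
\end{equation}
In particular, $P_0>l_1$.

In the binary credence-good example of Hu and Lei (2023), $l_i$ is the loss
from an untreated problem of type $\omega_i$. The minor treatment $a_1$ solves
only the minor problem $\omega_1$, and the major treatment $a_2$ solves both.
Thus $u=l_1-c_1$. When $l_1-c_1<l_2-c_2$, they find that the expert benefits
from cheap talk exactly when $\pi^*(\mu_0)<l_1-c_1$, and in that case
\eqref{eq:binary} holds. We use their payoffs, but continue to let the client
choose any treatment on the list he is shown.

\subsection{Expert's highest payoff on a platform}

Define
\begin{equation}\label{eq:rho}
\rho=\max_{P\in[P_0,l_2]}\frac{(P-P_0)(l_2-P)}{P\,(P-l_1)}>0,
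\qquad \theta=\frac{q}{1-q}\,\rho .
\end{equation}

\begin{prp}\label{prp:binary}
In the two-state setup, under \eqref{eq:binary}, we have $\theta<1$ and
\[
u^*=u^U=u<u^P=\frac{P_0}{1-\theta}-c_2 .
\]
An optimal mechanism has three offers: $a_1$ at margin $u$, $a_2$ at a price
that solves \eqref{eq:rho}, and $a_2$ for free.
\end{prp}

\begin{proof}
Write $q_k=\mu_k(\omega_2)$. Note that
$\pi^*(\mu)+c_2\le\max\{P_0,v_2(\mu)\}$. Every segmentation has a segment with
$v_2(\mu_k)\le P_0$, and full revelation gives $\pi^*\ge u$ in both states.
Hence $u^*=u$.

Suppose that a uniform mechanism earns $t>u$. Offers of $a_0$ and $a_1$ have
margins at most $u$, so there is an offer $j$ of $a_2$ at a price above $P_0$.
By \eqref{eq:binary}, $q_j>q$. The consumer's gain from choosing $a_2$ over
either alternative is strictly increasing in his belief, so $q_k\le q_j$ for
the other offers $k$. By \eqref{eq:ics}, both $\sum_kw_k(t-m_k)$ and
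$\sum_kw_k(t-m_k)q_k$ vanish. Therefore
\[
\sum_{k\ne j}w_k(t-m_k)(q_j-q_k)=0 .
\]
It follows that all $q_k$ equal $q_j$, which contradicts $q_j>q$. Hence
$u^U=u$.

Now take any mechanism with profit $t$, and put $x_k=m_k+c_2\ge0$ and
$T=t+c_2$. We claim that $(1-q_k)(x_k-P_0)\le\rho\,q_kx_k$. This is clear if
$x_k\le P_0$. Otherwise $x_k\le v_2(\mu_k)$, that is,
$(1-q_k)(x_k-l_1)\le q_k(l_2-x_k)$, and the claim follows from \eqref{eq:rho}.
Averaging and using \eqref{eq:ics} gives $(1-q)(T-P_0)\le\rho qT$, or
$(1-\theta)T\le P_0$.

Let $P\in(P_0,l_2)$ solve \eqref{eq:rho}. By \eqref{eq:binary},
$q(l_2-P)<(1-q)(P-l_1)$, so $\theta<1-P_0/P$. Thus $T^*=P_0/(1-\theta)$ lies in
$(P_0,P)$. After report $\omega_2$, offer $a_2$ at price $P$ with probability
$T^*/P$, and otherwise for free. After report $\omega_1$, offer $a_2$ at price
$P$ with probability $(T^*-P_0)/(P-P_0)$, and otherwise offer $a_1$ at margin
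$u$. Both reports earn $T^*-c_2$. The offer at price $P$ is admissible because
$T^*-P_0=\theta T^*$ gives
\[
q\,\frac{T^*}{P}\,(l_2-P)=(1-q)\,\frac{T^*-P_0}{P-P_0}\,(P-l_1).
\]
The offer of $a_1$ is admissible because it reveals $\omega_1$, and the free
offer is admissible because values are nonnegative.
\end{proof}

\begin{eg}
In the credence-good market, let $(l_1,l_2)=(1,25)$, $(c_1,c_2)=(0,2)$ and
$q=1/13$. Then $P_0=3$, and the maximum in \eqref{eq:rho} is $\rho=2$, attained
at $P=5$. When the expert reports a major problem, the platform waives the bill
with probability $0.28$. When she reports a minor problem, it recommends the
major treatment at full price with probability $0.3$. Her profit rises from
$u^*=u^U=1$ to $u^P=1.6$.
\end{eg}

\section{Discussion}\label{sec:discuss}

\subsection{When the platform cannot personalize prices}

Proposition~\ref{prp:binary} shows that mediation and personalized pricing can
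be worthless separately and valuable together. With two products, the first
half of this statement holds on any state space, provided that no price is
below cost.

\begin{prp}\label{prp:two}
If $N=2$, a uniform mechanism whose list prices neither product below cost earns
at most $u^*$.
\end{prp}

\begin{proof}
Let the margins be $0\le m_1\le m_2$, and let $f_n$ be the probability of
recommending $a_n$. Suppose that the profit is $t>u^*$. If $m_1\ge t$, the
functions $m_1f_1/t$ and $m_2f_2/t$ sum to one and define a segmentation with
$\pi^*\ge t$ in each segment, contrary to \eqref{eq:hl}. Hence $m_1<t\le m_2$.

Let $D_n=\av{f_n(s_2-m_2)}$. Consumer optimality gives $D_0\le0\le D_2$, and
\eqref{eq:ics} gives $(m_2-t)D_2=tD_0+(t-m_1)D_1$. Therefore
\[
(t-m_1)(D_0+D_1)=(m_2-t)D_2-m_1D_0\ge0 .
\]
So $s_2(\mu_0)-m_2=D_0+D_1+D_2\ge0$. This implies $u^*\ge m_2\ge t$, a
contradiction.
\end{proof}

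With Corollary~\ref{crl:cube}, this gives $u^*=u^U<u^P$ in every smooth
zero-cost market on the unit square whose full assortment is not balanced.

Proposition~\ref{prp:two} fails with three products. In the example of the
introduction, split the premium product into two varieties. Each is worth $4$
with probability $1/8$ and zero otherwise, and they never both fit. The sum of
their values has mean $1$, so $u^*=1$. Post price $1$ for the basic product and
$2$ for each variety. If a variety is reported to fit, recommend it with
probability $3/5$ and otherwise recommend no purchase. If neither is, recommend
each variety with probability $1/10$ and otherwise the basic product. Every
report earns $6/5$, and every recommendation is optimal for the consumer. In
particular, when told not to buy, he knows that one variety fits but not which,
and values each at its price. So $u^U$ can exceed $u^*$. The implication from
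(i) to (iv) in Proposition~\ref{prp:when} says that, under its assumptions,
whenever this happens personalized pricing adds strictly more.

\subsection{When sales below cost are prohibited}

The mechanism in Proposition~\ref{prp:binary} sometimes gives away a costly
product. Ruling out losses reduces the largest gain, for fixed $u^*>0$, from
order $\bar c$ to order $\sqrt{\bar c}$.

\begin{prp}\label{prp:floor}
If $u^*>0$, the profit $t$ of a mechanism with nonnegative margins satisfies
\[
t-u^*\le\frac{u^*+\bar c}{1+2\sqrt{1+\bar c/u^*}} .
\]
The bound is sharp for every $u^*>0$ and $\bar c\ge0$.
\end{prp}

\begin{proof}
Use $\tau$, $\beta$ and $\zeta$ from the proof of Proposition~\ref{prp:bound},
and put $e_k=m_k-\tau$. If $e_k>0$, then
\[
m_k\,\zeta(\mu_k)\ge(\tau+e_k)(\beta+e_k)\ge(\sqrt\tau+\sqrt\beta)^2e_k .
\]
The inequality between the outer terms also holds if $e_k\le0$. Averaging gives
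$t\beta\ge(\sqrt\tau+\sqrt\beta)^2(t-\tau)$, that is,
$t-\tau\le\beta/(1+2\sqrt{\beta/\tau})$. Let $\tau\downarrow u^*$.

For sharpness, use the two-state markets from the proof of
Proposition~\ref{prp:bound}. Put $\beta=u+c$ and $m=u+\sqrt{u\beta}$. Fix $t>u$
that satisfies the bound strictly; then $t<m$. After the high report, offer
$a_2$ at margin $m$ with probability $t/m$, and otherwise nothing. After the
low report, make the same offer with probability $(t-u)/(m-u)$, and otherwise
offer $a_1$ at margin $u$. Both reports earn $t$. As $q\to0$, the left side of
\eqref{eq:icc} for $a_2$ tends to
\[
\frac{t\beta}{m}-\frac{(t-u)(m+c)}{m-u}
=\frac{t\beta-(\sqrt u+\sqrt\beta)^2(t-u)}{m}>0 .
\]
So all offers are admissible for small $q$.
\end{proof}

\subsection{Concluding remarks}

The irrelevance of personalized pricing relies on the seller choosing the
consumer's message herself. She must then be indifferent between realized
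offers, whereas on a platform she need only be indifferent between lotteries
over offers. In generic smooth markets where cheap talk is valuable, this
difference is enough to overturn irrelevance. Her incentive constraints still
limit the gain, as Proposition~\ref{prp:bound} shows. We have not identified
the optimal distribution of prices in smooth markets, nor how fast the loss
from using finitely many prices declines with their number.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Bergemann, Dirk, Tibor Heumann, and Stephen Morris. 2022. ``Screening
with Persuasion.'' arXiv:2212.03360.
\item Cai, Yang, Yingkai Li, and Jinzhao Wu. 2025. ``Multi-Dimensional
Screening with Endogenous Information Disclosure.'' arXiv:2502.17809.
\item Chakraborty, Archishman, and Rick Harbaugh. 2010. ``Persuasion by Cheap
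Talk.'' \emph{American Economic Review} 100 (5): 2361--82.
\item Corrao, Roberto, and Yifan Dai. 2026. ``The Bounds of Mediated
Communication.'' arXiv:2303.06244, version of June 2026.
\item Forges, Fran\c{c}oise. 1986. ``An Approach to Communication Equilibria.''
\emph{Econometrica} 54 (6): 1375--85.
\item Gerardi, Dino, Johannes H\"orner, and Lucas Maestri. 2014. ``The Role of
Commitment in Bilateral Trade.'' \emph{Journal of Economic Theory} 154:
578--603.
\item Hu, Xiaoxiao, and Haoran Lei. 2023. ``Irrelevance of Personalized Pricing
under Strategic Market Segmentation.'' arXiv:2303.13295.
\item Lipnowski, Elliot, and Doron Ravid. 2020. ``Cheap Talk with Transparent
Motives.'' \emph{Econometrica} 88 (4): 1631--60.
\item Liu, Yi, and Yang Yu. 2026. ``Money Burning Improves Mediated
Communication.'' arXiv:2411.19431, version of June 2026.
\item Myerson, Roger B. 1982. ``Optimal Coordination Mechanisms in Generalized
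Principal--Agent Problems.'' \emph{Journal of Mathematical Economics} 10 (1):
67--81.
\item Rayo, Luis, and Ilya Segal. 2010. ``Optimal Information Disclosure.''
\emph{Journal of Political Economy} 118 (5): 949--87.
\item Roughgarden, Tim, and \'Eva Tardos. 2002. ``How Bad Is Selfish Routing?''
\emph{Journal of the ACM} 49 (2): 236--59.
\item Salamanca, Andr\'es. 2021. ``The Value of Mediated Communication.''
\emph{Journal of Economic Theory} 192: 105191.
\end{list}

\clearpage
\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prp:when}}\label{app:when}

We first prove the three short implications.

\emph{(iii) implies (iv).} Inequality \eqref{eq:test} is affine in $m$, so by
\eqref{eq:range} it holds at $(m_k,\mu_k)$ for every offer of any mechanism.
Let that mechanism have profit $t'$. Balance gives $\av{S_B}=t$. Averaging
\eqref{eq:test} and using \eqref{eq:ics}, we obtain
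\[
t'-t=(t'-t)\av{1-\kappa(S_B-t)}\le\av{S_B-t}=0 .
\]
Hence $u^P\le t$. The segmentation into the sets $\Omega^B_n$ gives $u^*\ge t$
by \eqref{eq:hl}. Thus $u^*=u^P=t$.

\emph{(iv) implies (i).} This follows from $u^*\le u^U\le u^P$.

\emph{(i) implies (ii).} It suffices to show that $u^U$ is attained. A uniform
mechanism consists of a list $p$ and functions $f_0,\dots,f_N\ge0$ that satisfy
\eqref{eq:ics} and $\av{f_n(v_n-p_n-v_j+p_j)}\ge0$ for all $n,j$. Prices may be
capped at a fixed number above all valuations. A maximizing sequence has a
subsequence along which the prices converge and each $f_n$ converges weakly in
$L^2(\mu_0)$. All constraints pass to the limit.

The rest of the appendix proves that \emph{(ii) implies (iii)}. Put $t=u^P>0$
and $L=L^\infty(\mu_0)$. Statements about functions hold almost everywhere. By
smoothness, an affine function of $\omega$ that vanishes on a set of positive
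probability vanishes identically.

\begin{lmm}\label{lmm:dual}
There are linear functionals $H,Z$ on $L$ with $H(1)=t$ and $Z(1)=1$ such that
\begin{equation}\label{eq:dual}
H(f)\ge mZ(f)\quad\text{for every admissible offer }(n,m,f).
\end{equation}
Equality holds for each offer of a mechanism with profit $t$.
\end{lmm}

\begin{proof}
We use the extension theorem of M.~Riesz: if $C$ is a convex cone in a real
vector space $E$, and $F$ is a subspace with $F+C=E$, then any linear
functional on $F$ that is nonnegative on $F\cap C$ has a linear extension to
$E$ that is nonnegative on $C$.

Let $E=L\times L$, let $F$ consist of the pairs of constants, and let $C$
consist of the finite sums of pairs $(f,mf)$ arising from admissible offers.
Since $u^*>0$, there are a number $m>0$, audiences $f_k$ summing to one, and
products $n_k$ with $\av{f_k(s_{n_k}-m)}>0$ for all $k$. Given
$(\phi,\psi)\in E$, the offers $(n_k,m,f_k(\psi+\beta)/m)$ are admissible for a
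large constant $\beta$. The offer $(0,0,\phi+\alpha-(\psi+\beta)/m)$ is then
admissible for a large constant $\alpha$. Hence
$(\phi+\alpha,\psi+\beta)\in C$, which shows that $F+C=E$.

If $(\alpha,\beta)\in F\cap C$, then either $\alpha=\beta=0$, or $\alpha>0$ and
$\beta/\alpha$ is the profit of a mechanism. So $t\alpha-\beta\ge0$ on
$F\cap C$. Write the extension of this functional as
$(\phi,\psi)\mapsto H(\phi)-Z(\psi)$. This gives \eqref{eq:dual}. In a
mechanism with profit $t$, the nonnegative numbers $H(f_k)-m_kZ(f_k)$ sum to
$H(1)-tZ(1)=0$, so each is zero.
\end{proof}

Any nonzero audience can be offered $a_n$ at its expected value, which is
nonnegative. Thus \eqref{eq:dual} implies, for $n\ge1$,
\begin{equation}\label{eq:Q}
Q_n(\phi):=H(\phi)\av\phi-\av{\phi s_n}Z(\phi)\ge0
\quad\text{for all }\phi\ge0 .
\end{equation}
For any number $m$, the quadratic form $Q_n$ is unchanged if $H$ and $s_n$ are
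replaced by $H-mZ$ and $s_n-m$.

\begin{lmm}\label{lmm:local}
Let $(n,m,f)$ be an offer of a mechanism with profit $t$, and let
$I=\{f\psi:\psi\in L\}$.
\begin{enumerate}
\item[(a)] If $n=0$ or $m=-c_n$, then $H-mZ=0$ on $I$.
\item[(b)] Otherwise there are $\eta,\kappa\ge0$ such that, for all
$\phi\in I$,
\[
Z(\phi)=\av{\phi\,(\eta-\kappa(s_n-m))},\qquad
(H-mZ)(\phi)=\eta\av{\phi\,(s_n-m)}.
\]
If \eqref{eq:icc} is strict, then $\eta=\kappa=0$.
\end{enumerate}
\end{lmm}

\begin{proof}
Put $G=H-mZ$ and $D(\phi)=\av{\phi(s_n-m)}$. We have $G(f)=0$. For $\phi\in I$,
the function $f+\varepsilon\phi$ is nonnegative when $|\varepsilon|$ is small.

In case (a), every audience is admissible with $(n,m)$. So
$\varepsilon G(\phi)\ge0$ for both signs of $\varepsilon$, and $G(\phi)=0$.

In case (b), suppose first that $D(f)>0$. Then $(n,m',f+\varepsilon\phi)$ is
admissible for all $(m',\varepsilon)$ near $(m,0)$. Taking $m'=m$ gives $G=0$
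on $I$. Taking $m'$ on either side of $m$ then gives $Z(f+\varepsilon\phi)=0$,
so $Z=0$ on $I$.

Suppose instead that $D(f)=0$, and let $\eta=Z(f)/\av f$. The offer remains
admissible at a slightly lower margin, so \eqref{eq:dual} gives $\eta\ge0$. By
\eqref{eq:Q},
\[
0\le Q_n(f+\varepsilon\phi)
=\varepsilon\av f\,[G(\phi)-\eta D(\phi)]+\varepsilon^2Q_n(\phi)
\]
for small $\varepsilon$ of either sign. Hence $G=\eta D$ on $I$, and
\[
Q_n(\phi)=D(\phi)\,[\eta\av\phi-Z(\phi)]\ge0\quad\text{for all }\phi\in I .
\]
The functional $D$ is nonzero on $I$, as $\phi=f(s_n-m)$ shows. If two linear
functionals have a nonnegative product and the first is nonzero, then the
second vanishes on the kernel of the first and is a nonnegative multiple of it.
So $\eta\av\phi-Z(\phi)=\kappa D(\phi)$ on $I$ for some $\kappa\ge0$.
\end{proof}

By (ii), there is a mechanism with profit $t$. Call an offer \emph{high} if
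$m_k\ge t$. High offers fall under case (b), because $t>0$. The other offers
are finitely many and have margins strictly below $t$, so \eqref{eq:ics}
implies that $\bar f=\sum_{k\text{ high}}f_k$ is bounded away from zero. Every
$\phi\in L$ can thus be written as $\sum_{k\text{ high}}f_k\phi/\bar f$. By
Lemma~\ref{lmm:local}(b), there are bounded functions $z,h$ with
\[
Z(\phi)=\av{\phi z},\qquad H(\phi)=\av{\phi h}\qquad\text{for all }\phi\in L .
\]
Applying \eqref{eq:dual} to no-purchase offers shows that $h\ge0$.

In any mechanism with profit $t$, let $R_k=\{f_k>0\}$. For an offer in case
(b), Lemma~\ref{lmm:local} now says that
\begin{equation}\label{eq:affine}
z=\eta_k-\kappa_k(s_{n_k}-m_k),\qquad h=m_kz+\eta_k(s_{n_k}-m_k)
\qquad\text{on }R_k .
\end{equation}
For an offer in case (a), set $\eta_k=0$; the second equation then still holds.

\begin{lmm}\label{lmm:single}
In a mechanism with profit $t$, every offer has $\eta_k>0$. At almost every
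state, all offers made with positive probability recommend the same product.
\end{lmm}

\begin{proof}
Suppose that a high offer $k$ has $\eta_k=0$. By \eqref{eq:icc} and smoothness,
the set $R^+=R_k\cap\{s_{n_k}>m_k\}$ has positive probability. On $R^+$,
\eqref{eq:affine} gives $z\le0$ and $m_kz=h\ge0$, so $z=h=0$ there. Choose
$m'>m_k$ with $\av{\one_{R^+}(s_{n_k}-m')}>0$. For large $r$, the offer
$(n_k,m',1+r\one_{R^+})$ is admissible. Then \eqref{eq:dual} reads $t\ge m'$,
which contradicts $m'>m_k\ge t$. So $\eta_k>0$ for all high offers.

Now let $k$ be high, and let $j$ be any offer with $\mu_0(R_k\cap R_j)>0$.
Suppose that $\eta_j=0$. Then $j$ is not high, and $h=m_jz$ on $R_j$. By
\eqref{eq:affine},
\[
(m_k-m_j)\bigl[\eta_k-\kappa_k(s_{n_k}-m_k)\bigr]+\eta_k(s_{n_k}-m_k)=0
\]
on $R_k\cap R_j$, and hence identically. But where $s_{n_k}=m_k$, the left side
equals $(m_k-m_j)\eta_k>0$. So $\eta_j>0$, and \eqref{eq:affine} applies to
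both offers.

If $n_j\ne n_k$, equating the two affine expressions for $z$ gives
$\kappa_j=\kappa_k=0$ and $\eta_j=\eta_k$. The expressions for $h$ then give
$s_{n_j}=s_{n_k}$ on $R_k\cap R_j$, which smoothness excludes. So $n_j=n_k$.
The sets $R_k$ of the high offers cover $\Omega$, and both claims follow.
\end{proof}

Let $A_n$ be the set of states at which $a_n$ is recommended, and let $B$ be
the set of products with $\mu_0(A_n)>0$. By Lemma~\ref{lmm:single}, these sets
partition $\Omega$. By \eqref{eq:ics} and \eqref{eq:icc},
\[
\av{\one_{A_n}(s_n-t)}=\sum_{k:\,n_k=n}\av{f_k(s_n-m_k)}\ge0 .
\]
So the offers $(n,t,\one_{A_n})$, $n\in B$, also form a mechanism with profit
$t$. Apply Lemmas~\ref{lmm:local} and~\ref{lmm:single} to this mechanism.
Writing $d_n=s_n-t$ and $g=h-tz$, we obtain $\eta_n>0$ and $\kappa_n\ge0$ with
\begin{equation}\label{eq:cells}
\av{\one_{A_n}d_n}=0,\qquad\text{and}\qquad
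z=\eta_n-\kappa_nd_n,\quad g=\eta_nd_n\quad\text{on }A_n .
\end{equation}
In this notation,
$Q_n(\phi)=\av{\phi g}\av\phi-\av{\phi d_n}\av{\phi z}$. For $\psi\ge0$ and
$\varepsilon\downarrow0$,
\[
0\le Q_n(\one_{A_n}+\varepsilon\psi)
=\varepsilon\,\mu_0(A_n)\av{\psi\,(g-\eta_nd_n)}+O(\varepsilon^2).
\]
Thus $g\ge\eta_nd_n$ on all of $\Omega$, so $g=\max_{n\in B}\eta_nd_n$. Ties
have probability zero. We may therefore identify $A_n$ with the open subset of
$\Omega$ on which $n$ is the unique maximizer.

\begin{lmm}\label{lmm:equal}
The pair $(\eta_n,\kappa_n)$ is the same for all $n\in B$.
\end{lmm}

\begin{proof}
Let $\omega^\circ\in\Omega$ be a point with exactly two maximizers, $n$ and
$j$. We first show that the jump of $z$ at this point,
\[
\Delta=[\eta_j-\kappa_jd_j(\omega^\circ)]-[\eta_n-\kappa_nd_n(\omega^\circ)],
\]
is zero. The set $A_j$ meets the ball of radius $1/r$ around $\omega^\circ$ in
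a nonempty open set. Let $\phi_r$ be the indicator of this set, scaled so that
$\av{\phi_r}=1$. For $\psi\ge0$ supported on $A_n$, put
$x=d_n(\omega^\circ)+\av{\psi d_n}$ and $w=1+\av\psi$. Since
$\eta_jd_j(\omega^\circ)=\eta_nd_n(\omega^\circ)$, equation \eqref{eq:cells}
gives
\[
0\le\lim_{r\to\infty}Q_n(\phi_r+\psi)
=\eta_nxw-x(\eta_nw-\kappa_nx+\Delta)=x(\kappa_nx-\Delta).
\]
On $A_n$, the function $d_n$ has mean zero and is almost everywhere nonzero, so
it takes both signs with positive probability. By the choice of $\psi$, the
number $x$ can therefore be any real number. This forces $\Delta=0$.

Now raise the $n$-th coordinate of $\omega^\circ$ by $\varepsilon/\eta_n$ and
the $j$-th by $\varepsilon/\eta_j$. For small $|\varepsilon|$, the new point
lies in $\Omega$ and has the same two maximizers, and the maximum $\gamma$
changes by $\varepsilon$. The jump is again zero, so
\[
\eta_n-\frac{\kappa_n}{\eta_n}\gamma=\eta_j-\frac{\kappa_j}{\eta_j}\gamma
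\]
for all $\gamma$ in an interval. Hence $(\eta_n,\kappa_n)=(\eta_j,\kappa_j)$.

Finally, remove from $\Omega$ the points at which three of the functions
$\eta_nd_n$ coincide. These points lie in finitely many affine subspaces of
codimension two, so the remaining open set $\Omega'$ is connected. Assign to
each point of $\Omega'$ the pair $(\eta_n,\kappa_n)$ of a maximizer. By the
above, this map is well defined and locally constant. It is therefore constant,
and every $A_n$ meets $\Omega'$.
\end{proof}

Let $(\eta,\kappa)$ be the common pair. Then $A_n=\Omega_n^B$, so
\eqref{eq:cells} shows that $B$ is balanced at level $t$. It also shows that
$z=\eta-\kappa(S_B-t)$ and $g=\eta(S_B-t)$. Since $\av z=1$ and $\av{S_B}=t$,
we have $\eta=1$.

Let $\mu$ be a belief with a bounded density $f$ with respect to $\mu_0$. The
audience $f$ is admissible at margin $-\bar c$, by giving away the costliest
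product. It is also admissible at margin $\pi^*(\mu)$. For either margin $m$,
\eqref{eq:dual} reads $(m-t)z(\mu)\le g(\mu)$, which is \eqref{eq:test}. Such
beliefs are weakly dense because $\mu_0$ has full support, and $S_B(\mu)$ and
$\pi^*(\mu)$ are weakly continuous. So \eqref{eq:test} holds for every belief.
This proves (iii). \qed

\end{document}
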